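# A short proof of the descent property of the sequential quadratic Hamiltonian scheme for relaxed controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is presented of the theorem of Annunziato and Borzì that the Kullback-Leibler update of a relaxed control lowers the cost functional when the augmentation weight is large enough. The decrease is strict unless the update leaves the control unchanged. Chebyshev's integral inequality shows that the gain in the Hamiltonian is at least a fixed multiple of the length of the step, so a first-order expansion of the cost suffices. The dynamics is assumed continuous and Lipschitz in the state, and only first derivatives are needed, with local integrable bounds. Second derivatives, perturbed adjoints and entropy inequalities do not enter this proof. If the first derivatives are also locally bounded and Lipschitz in the state, a quadratic decrease estimate follows that is uniform with respect to the control.

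**Mathematics Subject Classification.** 49K15, 49M05, 65K10.

**Keywords and phrases:** relaxed controls, sequential quadratic Hamiltonian method, Kullback-Leibler divergence, Chebyshev's integral inequality.

## 1. Introduction

The maximum principle suggests a way of improving a control: compute the state and the adjoint, and then increase the Hamilton-Pontryagin (HP) function at each time. This idea underlies the successive approximations of Krylov and Chernous'ko [9]. Since a large change of the control can raise the cost, Sakawa and Shindo [12] penalised the distance from the previous iterate; see also [2]. The sequential quadratic Hamiltonian (SQH) method [3, 4] belongs to this line of work.

Annunziato and Borzì [1] extended the SQH method to relaxed controls, with the Kullback-Leibler (KL) divergence as penalty. Their main result, Theorem 6.2 of [1], states that the resulting update lowers the cost for all sufficiently large weights $\epsilon$. Its proof compares two states and two adjoints, collects four Taylor remainders, and absorbs the error terms by Pinsker's inequality.

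The same update is a mirror descent step, and more transparent proofs of descent have been given from this point of view. Kerimkulov, Šiška, Szpruch and Zhang [8] treat stochastic problems with measure-valued controls, and Feng and Lu [5] treat deterministic problems with finite-dimensional controls. Both compute the first variation of the cost and estimate the adjoint in order to prove relative smoothness, that is, a bound of the remainder by the divergence. The work closest to ours is that of Frikha and Haouas [6], who organise the argument around an exact identity for the increment of the cost. In all these proofs, a second-order bound on the remainder is compared with a second-order gain. This requires Lipschitz derivatives and, in the KL case, an inequality of Pinsker type.

Our purpose is to show that this comparison can be dropped. Let $\tau$ be the $L^1$ length of the step. We prove that the gain in the HP function is at least $m\tau/2$, where $m$ does not depend on $\epsilon$ and is positive unless the control is a fixed point of the update. This bound uses only that the exponential function is increasing. It then suffices to know that the remainder is $o(\tau)$, which follows from differentiability.

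We obtain the theorem of [1] under the standing hypotheses and Assumption 3.1 of that paper, without its Assumption 6.1 on second derivatives. The statement in [1] makes no exception for fixed points. This exception is necessary, since at a fixed point the cost cannot change, and it is the only one.

Our tools are classical. The increment identity goes back to Rozonoer [11]; compare Proposition 2.2 of [6]. Improvement by monotone reweighting is known in reinforcement learning [13], and Proposition D.18 of [14] uses Chebyshev's inequality to show that the gain is nonnegative. Analyses of the exponential update without a Lipschitz gradient exist for finite-dimensional convex problems [10]. What we add is the application of Chebyshev's inequality to positive and negative parts separately, and jointly in time and control. This yields a bound linear in $\tau$ and thereby the short proof.

In the next section, we fix the setting. Section 3 contains the theorem and its proof. In Section 4, under additional bounds on the derivatives, we recover the quadratic estimate with which the proof in [1] ends. Section 5 discusses an explicit example, and Section 6 concludes.

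## 2. Relaxed controls and the SQH update

Let $K_{ad}\subset\mathbb R$ be compact and put $T=b-a$. A *density* is a measurable function $\nu\ge0$ on $K_{ad}\times[a,b]$ with $\int_{K_{ad}}\nu(v,x)\,dv=1$ for almost all $x$. We consider the problem

$$
\begin{aligned}
&\min\ J(y,\nu):=\int_a^b\!\int_{K_{ad}}\ell(x,y(x),v)\,\nu(v,x)\,dv\,dx+\varphi(y(b)),\\
&\text{s.t.}\quad y'(x)=\int_{K_{ad}}f(x,y(x),v)\,\nu(v,x)\,dv,\qquad y(a)=y_a .
\end{aligned}\tag{2.1}
$$

The following conditions are among those imposed in Sections 2 and 3 of [1].

**Assumption 2.1.** The function $f$ is continuous, and Lipschitz in $y$ with constant $L$. The functions $f$ and $\ell$ are differentiable in $y$, and $\varphi$ is differentiable. Each of $\ell$, $\partial_yf$, $\partial_y\ell$ is measurable in $x$ and continuous in $(y,v)$. For every $c>0$, these three functions are bounded in modulus on $\{|y|\le c,\ v\in K_{ad}\}$ by an integrable function of $x$.

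By Carathéodory's theorem, every density has a unique absolutely continuous state on $[a,b]$. We fix a density $\mu$, which plays the role of the current iterate $\nu^k$, and denote its state by $y$. We write

$$
\mathbb E_x[g]=\int_{K_{ad}}g(x,v)\,\mu(v,x)\,dv,\qquad \langle g\rangle=\int_a^b\mathbb E_x[g]\,dx ,
$$

so that $\langle1\rangle=T$. Null sets of times are disregarded throughout.

The HP function is $H(x,y,p,v)=p\,f(x,y,v)-\ell(x,y,v)$. The adjoint $p$ is the absolutely continuous solution of the linear problem

$$
p'(x)=-\mathbb E_x\big[\partial_yH(x,y(x),p(x),\cdot)\big],\qquad p(b)=-\varphi'(y(b)). \tag{2.2}
$$

Put $h(x,v)=H(x,y(x),p(x),v)$, and notice that $\max_v|h(x,v)|$ is integrable in $x$. For $\epsilon>0$, the KL update, formula (5.8) of [1], is

$$
\nu^\epsilon=\rho\,\mu,\qquad \rho=\frac{e^{h/\epsilon}}{\mathbb E_x[e^{h/\epsilon}]}. \tag{2.3}
$$

We denote its state by $y^\epsilon$ and define

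$$
\delta J=J(y^\epsilon,\nu^\epsilon)-J(y,\mu),\qquad
\tau=\|\nu^\epsilon-\mu\|_{L^1}=\langle|\rho-1|\rangle .
$$

Finally, we measure the spread of the HP function under $\mu$ by

$$
m=\frac1T\int_a^b\min_{c\in\mathbb R}\mathbb E_x\big[|h-c|\big]\,dx . \tag{2.4}
$$

The integrand is measurable, because it equals the infimum over rational $c$. We have $m=0$ exactly when, for almost all $x$, the function $h(x,\cdot)$ is constant almost everywhere with respect to $\mu(v,x)\,dv$. By (2.3), for any given $\epsilon$, this is equivalent to $\nu^\epsilon=\mu$. Thus $m>0$ implies $\tau>0$ for every $\epsilon$.

## 3. The descent property

We use Chebyshev's integral inequality [7] in the following form. Suppose that $g_1$ and $g_2$ are both nondecreasing, or both nonincreasing, functions of the same function $s(x,v)$, and that $g_1$, $g_2$ and $g_1g_2$ are integrable. Then

$$
T\,\langle g_1g_2\rangle\ge\langle g_1\rangle\,\langle g_2\rangle . \tag{3.1}
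$$

To see this, integrate $(g_1(q)-g_1(q'))(g_2(q)-g_2(q'))\ge0$ over both points $q=(x,v)$ and $q'=(x',v')$.

**Theorem 3.1.** *Let Assumption 2.1 hold, let $\mu$ be a density, and let $\nu^\epsilon$ be given by (2.3). If $m=0$, then $\nu^\epsilon=\mu$ for all $\epsilon>0$. Otherwise, for every $\eta\in(0,m/2)$ there is an $\epsilon^*$ such that*

$$
J(y^\epsilon,\nu^\epsilon)-J(y,\mu)\le-\eta\,\tau<0\qquad\text{for all }\epsilon>\epsilon^* .
$$

*Proof.* The case $m=0$ was settled above, so let $m>0$. Put $w=\rho-1$. Then $\mathbb E_x[w]=0$ and $\mathbb E_x[|w|]\le2$.

*Step 1: the gain $G:=\langle hw\rangle$ is at least $m\tau/2$.* Let $s=\epsilon\log\rho$, so that $w=e^{s/\epsilon}-1$. By (2.3), $s=h-c(x)$ for a number $c(x)$ between the minimum and the maximum of $h(x,\cdot)$. In particular $|s|\le2\max_v|h|$, and all integrals below are finite. From $\mathbb E_x[w]=0$ we get

$$
G=\langle sw\rangle,\qquad \langle w^+\rangle=\langle w^-\rangle=\tau/2,
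$$

where $t^\pm=\max\{\pm t,0\}$. The functions $s$ and $w$ have the same sign. Moreover, $s^+,w^+$ are nondecreasing functions of $s$, and $s^-,w^-$ are nonincreasing ones. Hence (3.1) and (2.4) give

$$
G=\langle s^+w^+\rangle+\langle s^-w^-\rangle
\ge\frac{\langle s^+\rangle+\langle s^-\rangle}{T}\cdot\frac\tau2
=\frac{\langle|h-c|\rangle}{T}\cdot\frac\tau2
\ge\frac m2\,\tau . \tag{3.2}
$$

*Step 2: the state moves by $O(\tau)$.* Let $z=y^\epsilon-y$ and $M=\max_{x,v}|f(x,y(x),v)|$. Subtracting the two state equations, we find

$$
z'=\mathbb E_x\big[\rho\,\big(f(x,y^\epsilon,\cdot)-f(x,y,\cdot)\big)+w\,f(x,y,\cdot)\big].
$$

Thus $|z'|\le L|z|+M\,\mathbb E_x[|w|]$. Since $z(a)=0$, Grönwall's inequality yields

$$
\|z\|_\infty\le Me^{LT}\tau . \tag{3.3}
$$

For fixed $x$, the function $h(x,\cdot)$ is bounded, so $\rho\to1$ uniformly in $v$ as $\epsilon\to\infty$. Therefore $\tau=\int_a^b\mathbb E_x[|w|]\,dx\to0$ by dominated convergence.

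*Step 3: $\delta J=-G+o(\tau)$.* We abbreviate $H(\xi)=H(x,\xi,p(x),v)$ and put $S=\int_0^1\partial_yH(y+\theta z)\,d\theta$, so that $H(y^\epsilon)=h+zS$. By $\ell=pf-H$ and the two state equations, the running cost changes by

$$
\int_a^bp\,z'\,dx-\langle\rho H(y^\epsilon)-h\rangle=\int_a^bp\,z'\,dx-G-\langle\rho zS\rangle .
$$

Integration by parts and (2.2) give $\int_a^bp\,z'\,dx=-\varphi'(y(b))z(b)+\langle z\,\partial_yH(y)\rangle$. Adding the change of the terminal cost, we obtain

$$
\delta J=-G+r+\big\langle z\,\big(\partial_yH(y)-\rho S\big)\big\rangle, \tag{3.4}
$$

where $r=\varphi(y(b)+z(b))-\varphi(y(b))-\varphi'(y(b))z(b)$.

By (3.3) and the differentiability of $\varphi$, we have $r=o(\tau)$. The last term of (3.4) is at most

$$
Me^{LT}\tau\int_a^b\mathbb E_x\big[|\partial_yH(y)-\rho S|\big]\,dx
$$

in modulus. For fixed $x$, the integrand tends to zero, because $\rho\to1$ and $S\to\partial_yH(y)$ uniformly in $v$. Let $B(x)$ be an integrable bound for $|\partial_yH(\xi)|$ on $|\xi|\le\|y\|_\infty+1$. Since $\mathbb E_x[\rho]=1$, the integrand is at most $2B(x)$ once $\|z\|_\infty\le1$. By dominated convergence, this term is also $o(\tau)$.

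Steps 1 and 3 give $\delta J\le-(m/2-o(1))\,\tau$ as $\epsilon\to\infty$. Since $\tau>0$, the theorem follows. $\square$

The inequality $\delta J\le-\eta\tau$ is the acceptance test in Step 4 of Algorithm 4.1 of [1]. If $\eta<m/2$ and $\epsilon$ is not capped, that test is therefore passed after finitely many increases of $\epsilon$.

Notice that the proof uses $\mu$ only through $\mathbb E_x$. It applies unchanged to relaxed controls without a density and, with scalar products in place of products, to states in $\mathbb R^n$.

The global Lipschitz condition can also be dropped, provided that $y$ exists on $[a,b]$. For this, multiply $f$ by a smooth cut-off in the state variable that equals one on $|\xi|\le\|y\|_\infty+1$. The new function has an integrable Lipschitz constant $L(x)$, and (3.3) holds with $\int_a^bL\,dx$ in place of $LT$. For large $\epsilon$, the state $y^\epsilon$ then stays in the region where $f$ was not modified.

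## 4. A uniform estimate

In Theorem 3.1, as in the statement of Theorem 6.2 of [1], the threshold $\epsilon^*$ may depend on the given density. The proof in [1] also takes all derivatives involved to be bounded, and arrives at an estimate quadratic in $\tau$. Such an estimate follows from (3.4) by the usual argument, under the following weaker condition.

**Assumption 4.1.** For every $c>0$, on the set $|y|\le c$ and uniformly in $(x,v)$, the function $\partial_y\ell$ is bounded and the functions $\partial_yf$, $\partial_y\ell$, $\varphi'$ are Lipschitz in $y$.

**Corollary 4.2.** *Subject to Assumptions 2.1 and 4.1, there is a constant $\mathcal C$, depending only on the data of (2.1), such that for every density $\mu$ and every $\epsilon>0$,*

$$
\delta J\le-\Big(\frac\epsilon T-\mathcal C\Big)\tau^2 . \tag{4.1}
$$

*In particular, the threshold $\epsilon^*=\mathcal CT$ ensures $\delta J<0$ for all densities with $m>0$.*

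*Proof.* By Grönwall's inequality, all states, and then all adjoints, are bounded independently of the density. Hence we can choose the following independently of $\mu$ and $\epsilon$: the constant $M$ in (3.3), a constant bound $B$ for $|\partial_yH|$, and a common Lipschitz constant $\Lambda$ for $\partial_yH$ and $\varphi'$. We have $|r|\le\Lambda\|z\|_\infty^2/2$ and

$$
\langle|\partial_yH(y)-\rho S|\rangle
\le\langle\rho\,|\partial_yH(y)-S|\rangle+\langle|w\,\partial_yH(y)|\rangle
\le\tfrac12\Lambda T\|z\|_\infty+B\tau .
$$

Thus (3.3) and (3.4) give $\delta J\le-G+\mathcal C\tau^2$. Further, $|w|/(\rho+1)=\tanh(|s|/(2\epsilon))\le|s|/(2\epsilon)$. By the Cauchy-Schwarz inequality,

$$
\tau^2\le\langle\rho+1\rangle\,\Big\langle\frac{w^2}{\rho+1}\Big\rangle
\le2T\,\frac{\langle sw\rangle}{2\epsilon}=\frac{T}{\epsilon}\,G .
$$

The two inequalities together prove (4.1). $\square$

## 5. An example

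The following problem can be computed explicitly and shows the role of the restrictions above.

**Problem 5.1.** Let $K_{ad}=[-2,2]$, $y_a=0$, $\lambda\ge0$, and $g(v)=\max\{-1,\min\{v,1\}\}$. Consider

$$
f(x,y,v)=g(v),\qquad \ell(x,y,v)=-\lambda\,g(v),
$$

with a differentiable $\varphi$ such that $\varphi(0)=\varphi'(0)=0$. Take $\mu=1/2$ for $1\le|v|\le2$, and $\mu=0$ elsewhere.

Here $y=p=0$, $h=\lambda g$ and $m=\lambda$. On the two intervals that carry $\mu$, we have $\rho=1\pm\tanh(\lambda/\epsilon)$. Therefore

$$
\tau=T\tanh(\lambda/\epsilon),\qquad y^\epsilon(b)=\tau,\qquad \delta J=-\lambda\tau+\varphi(\tau).
$$

For $\lambda=0$ we have $\delta J=0$, so fixed points must be excluded from any claim of strict decrease.

For $\lambda>0$ and $\varphi=0$, the test $\delta J\le-\eta\tau$ fails for every $\epsilon$ if $\eta>m$. Hence some restriction on $\eta$ is necessary. In the same case, $\delta J/(\epsilon\tau^2)\to-1/T$ as $\epsilon\to\infty$, so the coefficient $1/T$ in (4.1) cannot be increased. In particular, the coefficient $1/(4\log2)$ printed in [1] requires $T\le4\log2$, and under this condition it follows from (4.1).

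Finally, for $\lambda>0$ and $\varphi(y)=|y|^{3/2}$, the remainder in (3.4) equals $\tau^{3/2}$, whereas the KL divergence of the step is $O(\tau^2)$. Relative smoothness fails in this case, but Theorem 3.1 applies.

## 6. Conclusion

Under Assumption 2.1, the KL update was shown to lower the cost for all large augmentation weights, unless it leaves the control unchanged. The proof consists of Chebyshev's inequality, one Grönwall estimate and one integration by parts. It shows that descent is a first-order consequence of the monotonicity of the update. Bounded Lipschitz derivatives were used only for the quadratic estimate with a threshold independent of the control.
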